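\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gP}{\mathcal{P}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Tight Worst-Case Analysis of Howard's Policy Iteration Algorithm\\ for Discounted and Episodic MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Howard's policy iteration is known to solve a Markov decision process with $m$ state-action pairs and effective horizon $H=(1-\gamma)^{-1}$ in $O(mH\log H)$ iterations, whatever the rewards. However, no matching lower bound has been available, and in practice the algorithm is far faster. In this paper we show that the bound is tight, including its logarithm, once $m$ exceeds a fixed power of $H$. More precisely, for every large $H$, every $A\ge2$ and every $S\ge\mathrm{poly}(H,\log A)$, we construct a discounted MDP with $S$ states and $A$ actions on which the algorithm takes $\Omega(SAH\log\min\{A,H\})$ iterations under every tie-breaking rule. To this end, we force the algorithm to spend a long time at the scale of each individual suboptimality gap. We also halve the leading constant of the best known upper bound.
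\end{abstract}

\section{Introduction}
Many reinforcement learning algorithms alternate between evaluating a policy and acting greedily with respect to the evaluation. Monte Carlo control and rollout methods are two examples. Their guarantees are often obtained by showing that they imitate the exact version of this loop, so the number of rounds which the exact loop needs enters their complexity as a factor.

The exact loop is the policy iteration algorithm of \citet{howard}. On a Markov decision process (MDP) with $S$ states, $A$ actions and effective horizon $H$, it stops after $O(SAH\log H)$ iterations \citep{ye,hmz,scherrer}. This bound is strongly polynomial for a fixed discount factor, since it does not depend on the rewards or the transition probabilities.

Much less is known about whether the bound is attained. Its proof shows that one action is discarded for good every $H\log H$ iterations. This looks wasteful, because the algorithm switches actions at all states at once and evaluates each policy exactly. The known exponential lower bounds do not decide the matter, as they use horizons which grow very quickly with $S$. It has thus been unclear whether the size of the MDP and the horizon really multiply, and whether the logarithm is needed.

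In this paper we answer both questions. We start from an idea in the analysis of Monte Carlo Exploring Starts by \citet{cry}: the error of policy iteration contracts in a norm weighted by expected episode lengths, yet it cannot fall below a floor set by the suboptimality gap until the policy is optimal. Applied to one action at a time, this idea gives each action a window of error levels, of multiplicative width $H$, in which it can be responsible for the error. We make two contributions. First, we build an MDP in which policy iteration crosses $\Omega(SA)$ such windows one after another, each of them slowly (Theorem~\ref{thm:main}). Second, we use the same windows to halve the known upper bound (Theorem~\ref{thm:upper}). Together these show that the worst case over MDPs with $m$ state-action pairs is $\Theta(mH\log H)$ when $m\ge \mathrm{poly}(H)$ (Corollary~\ref{cor:main}). We know of no earlier lower bound of order $mH$.

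\section{Related Work}
\citet{tseng} and \citet{ldk} combined geometric convergence with a separation between policy values to obtain bounds polynomial in the horizon and the bit length of the input. \citet{cry} expressed the separation through the smallest suboptimality gap $\Delta_\star$. They obtained $\lceil 2H\log(H/\Delta_\star)\rceil$ iterations for episodic MDPs with rewards in $[0,1]$, where $H$ is the largest expected episode length.

\citet{ye} gave the first bound which is polynomial in $S$, $A$ and $H$ alone. \citet{hmz} improved it to $O(SAH\log(SH))$ and extended it to turn-based stochastic games. \citet{scherrer} obtained $S(A-1)\lceil H\log H\rceil$, which is the best bound of this type that we know. Versions for games and for undiscounted transient models were given by \citet{ag} and \citet{fh}.

On the other side, \citet{fearnley}, building on \citet{friedmann}, showed that policy iteration can take exponentially many iterations under the total and average reward criteria. \citet{hdj} transferred this to discount factors which tend to one rapidly with $S$. \citet{hz} gave quadratic lower bounds for deterministic MDPs. For optimal stopping and obstacle problems, growth of the iteration count under mesh refinement has been studied by \citet{rw} and \citet{ph}. Optimal stopping cannot show a product of size and horizon, since there the count is at most $S+1$.

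Our construction borrows two further ideas. \citet{fs} made strategy improvement simulate circuits, using a clock and two copies of a gadget which take turns. We also use two gadgets which take turns, although our clocks have no rewards and can therefore be reused at every scale. To share the clocks among many actions we use residues modulo many primes, as in fingerprinting \citep{kr} and in the Chinese remainder sieve for group testing \citep{egh}.

\section{Preliminaries}
\subsection{Markov Decision Processes (MDPs)}
An episodic MDP has a finite set $\gS$ of $S$ non-terminal states, each with at most $A$ actions. We write $m$ for the number of state-action pairs. Action $a$ at state $s$ has a cost $c(s,a)$ and leads to $s'\in\gS$ with probability $p(s'|s,a)$. With the remaining probability the episode ends. We call $\sum_{s'\in\gS}p(s'|s,a)$ the \emph{survival probability} of the action. A policy $\pi$ selects one action at each state. We assume that all policies are proper, meaning that episodes end almost surely. Logarithms are natural, and implicit constants are absolute unless we say otherwise.

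\subsection{Value Functions}
The value function $v_\pi$ is the expected total cost, which we minimize. Together with the action-value function it is the unique solution of
\[
q_\pi(s,a)=c(s,a)+\sum_{s'}p(s'|s,a)v_\pi(s'),\qquad v_\pi(s)=q_\pi(s,\pi(s)).
\]
We write $v_\star$ and $q_\star$ for these functions under an optimal policy $\pi_\star$. A policy $\pi'$ is \emph{greedy} for $\pi$ if $\pi'(s)$ minimizes $q_\pi(s,\cdot)$ at every $s$. In that case the policy improvement theorem \citep{howard,bertsekas} gives
\begin{equation}\label{eq:improve}
v_{\pi'}(s)\le\min_a q_\pi(s,a)\le v_\pi(s)\qquad\text{for all }s.
\end{equation}

\subsection{Contraction in the Weighted Norm}
Let $w(s)$ be the largest expected episode length from $s$, and let $H>1$ be an upper bound on $\|w\|_\infty$. The Bellman equation for $w$ gives $\sum_{s'}p(s'|s,a)w(s')\le w(s)-1$ for every action. Define the error of a policy by
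\[
e(\pi):=\max_s\frac{v_\pi(s)-v_\star(s)}{w(s)}.
\]
Then
\begin{equation}\label{eq:optaction}
q_\pi(s,\pi_\star(s))-v_\star(s)\le e(\pi)\,(w(s)-1).
\end{equation}
By (\ref{eq:improve}), every $\pi'$ which is greedy for $\pi$ therefore satisfies
\begin{equation}\label{eq:contract}
e(\pi')\le(1-1/H)\,e(\pi).
\end{equation}

\subsection{Discounted and Episodic Settings}\label{sec:discount}
An MDP with discount factor $\gamma$ is the same as an episodic MDP whose survival probabilities all equal $\gamma$, and then $w\equiv(1-\gamma)^{-1}$. If the survival probabilities are at most $\gamma$, we can make them equal to $\gamma$ by sending the missing mass to one new state, which has cost zero and returns to itself with probability $\gamma$. No value changes. In a discounted MDP, nonnegative costs can be replaced by the rewards $1-c/\max c\in[0,1]$ without changing any greedy choice.

\subsection{Suboptimality Gaps and Their Windows}
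The gap of a state-action pair is $\Delta(s,a):=q_\star(s,a)-v_\star(s)\ge0$. \citet{cry} derive their floor on the error from the identity
\[
v_\pi(s)-v_\star(s)=\Delta(s,\pi(s))+\sum_{s'}p(s'|s,\pi(s))\,\bigl(v_\pi(s')-v_\star(s')\bigr).
\]
If $s$ attains the maximum in $e(\pi)$, the left side is $e(\pi)w(s)$ and the sum lies in $[0,e(\pi)(w(s)-1)]$. At such a state we thus have the two-sided bound
\begin{equation}\label{eq:window}
\Delta(s,\pi(s))/H\le e(\pi)\le\Delta(s,\pi(s)).
\end{equation}
We call $[\Delta(s,a)/H,\Delta(s,a)]$ the \emph{window} of $(s,a)$.

\section{Worst-Case Analysis of Policy Iteration}
\subsection{Main Results}
We study Algorithm~\ref{alg:pi}. Its number of iterations is the first $t$ for which $\pi_t$ is optimal.

\begin{algorithm}[htbp]
\caption{Howard's Policy Iteration}\label{alg:pi}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a policy $\pi_0$
\FOR{$t=0,1,2,\dots$}
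\STATE Compute $q_{\pi_t}$. If $\pi_t$ is greedy for itself, output $\pi_t$ and stop.
\STATE For every $s\in\gS$, choose any $\pi_{t+1}(s)\in\argmin_a q_{\pi_t}(s,a)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,H_0>0$ with the following property. Let $H\ge H_0$, $A\ge2$ and $S\ge\lceil\max\{H,\log A\}\rceil^{17}$. Then there is an MDP with $S$ states, at most $A$ actions per state and discount factor $\gamma=1-1/H$, together with a policy $\pi_0$, such that every run of Algorithm~\ref{alg:pi} from $\pi_0$ takes at least
\[
c_0\,SAH\log\min\{A,H\}
\]
iterations.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $H\ge H_0$. Consider either the MDPs with discount factor $1-1/H$ or the episodic MDPs with $\|w\|_\infty\le H$.
\begin{enumerate}
\item[(a)] If $m\ge\lceil H\rceil^{18}$, the worst-case number of iterations over MDPs with at most $m$ state-action pairs is $\Theta(mH\log H)$.
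\item[(b)] If $S$ and $A$ are as in Theorem~\ref{thm:main} and $A\ge H^\delta$ for some $\delta\in(0,1]$, the worst case over MDPs with $S$ states and at most $A$ actions per state is $\Theta(SAH\log H)$, with constants depending only on $\delta$.
\end{enumerate}
\end{corollary}

An MDP is a turn-based game in which one player has no choices, so the lower bound also applies to the strategy iteration algorithm analyzed by \citet{hmz}.

We first describe the plan. All costs will be nonnegative and every state will have an action of cost zero. Hence $v_\star=0$ and the gaps are the costs themselves. At each iteration, the relevant values are generated by a single costly action which lies on a loop. They are proportional to its cost times the expected number of trips around the loop. To cross the window of this action slowly, we let the loop leak a little more each time the action is used, so that the number of trips falls from nearly $H$ to a constant. The leaks are scheduled by clocks. A clock needs many states, so the same clocks must serve many costly actions. This is possible because they have no costs and behave in the same way at every scale.

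We now construct an MDP, called a \emph{block}, and state five lemmas along the way. Their proofs are in Appendix~\ref{app:proofs}. From here on $H$ is larger than a suitable absolute constant.

\paragraph{Parameters.}
Let $n:=\lceil\max\{H,\log A\}\rceil$ and $b:=\min\{A,n\}$. Let $h$ be the least integer with $b^h\ge n^7$, and put $D:=b^h$ and $r:=2h$. Thus $n^7\le D<n^8$. With $\gamma=1-1/H$, define
\[
\beta:=\gamma^2,\qquad \kappa:=\beta^{-r},\qquad \theta:=\beta^{r+2},\qquad \sigma:=1-\theta,\qquad \varepsilon:=n^{-4},
\]
\[
\alpha:=\theta^4,\qquad \lambda:=\theta^5,\qquad \omega:=\alpha+\sigma^2/4 .
\]
Note that $\beta^2=\kappa\theta$. The values will shrink by a factor close to $\lambda$ per iteration. The leak of the loop will run through the sequence
\[
x_0:=\kappa-\beta^2(1+\omega)/2,\qquad x_k:=x_0\lambda^{-4k}.
\]
Let $\ell$ be the least integer with $x_\ell-x_0\ge\beta^2/2$, and put $L:=4\ell$. Each costly action will be used $\ell$ times. Set $\mu_k:=x_k-x_{k-1}$ for $1\le k<\ell$, and choose $\mu_\ell\in(0,x_\ell-x_{\ell-1}]$ so that $\sum_{k=1}^\ell\mu_k=\beta^2/2$.

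\begin{lemma}\label{lem:param}
We have $r=O(\log H)$, $\ell=\Omega(H\log\min\{A,H\})$ and $L\le n^2$. Moreover,
\[
\sigma\ge1/n,\qquad \theta^8\ge1/2,\qquad 1\le\kappa\le2,\qquad \omega^2<\alpha<\omega\le\beta,
\]
and $\kappa\sigma\le x_k\le1$ for $0\le k<\ell$.
\end{lemma}

\paragraph{Rings.}
The block has two distinguished states $X_0$ and $X_1$, whose indices are read modulo $2$. They will take turns having the larger value, and this alternation drives the clocks.

For a set $B\subseteq2\Z$ define its \emph{signal} by
\[
\varphi_B(u):=\omega^{\min\{d\ge0\,:\,u+d\in B\}},\qquad u\in\Z,
\]
where $\omega^\infty=0$. Suppose that $B$ has an even period $P$. The \emph{ring} with pattern $B$ and length $P$ has states $y_z$ for $z\in\Z/P\Z$. Each $y_z$ has two actions of cost zero:
\begin{itemize}
\item \emph{exit}, which leads to $X_z$ with probability $\beta$;
\item \emph{link}, which leads to $y_{z-1}$ with probability $\omega$.
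\end{itemize}
Here and below, any probability that is not assigned ends the episode. A policy puts the ring \emph{in position $t$} if $y_z$ exits exactly when $t-z\in B$.

\begin{lemma}\label{lem:ring}
Suppose that $\pi$ puts a ring in position $t$ and that $E:=v_\pi(X_t)>0$. Then $v_\pi(y_z)=\beta E\varphi_B(t-z)$ for all $z$. If in addition $\omega^2E<v_\pi(X_{t+1})<\omega E$, then every policy which is greedy for $\pi$ puts the ring in position $t+1$.
\end{lemma}

We need two signals which are not periodic. Define the \emph{gate} and \emph{fuse} patterns
\[
G:=2\Z\setminus\{0,4,\dots,4(\ell-1)\},\qquad F:=2\Z\setminus[0,2n^2].
\]
The gate will make a costly action attractive at the right moments, and the fuses will open the leaks. Let $\gP$ be the set of primes in $(n^7,2n^7]$. For $B\in\{G,F\}$ and $p\in\gP$, let $B_p$ be obtained from $2\Z$ by deleting all translates of $2\Z\setminus B$ by multiples of $2p$. The block contains a ring with pattern $B_p$ and length $2p$ for each such $B$ and $p$.

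\begin{lemma}\label{lem:primes}
For $B\in\{G,F\}$ and every integer $u$ with $|u|\le e^{3n}$,
\[
\frac1{|\gP|}\sum_{p\in\gP}\varphi_{B_p}(u)=\varphi_B(u)+O(n^{-4}).
\]
\end{lemma}

\paragraph{Schedule.}
Let $J:=(A-1)D(D-1)$, which is even, and let $T:=2\ell J$. The costly actions are indexed by pairs $(i,j)$ with $i\in\{0,1\}$ and $0\le j<J$. Action $(i,j)$ is \emph{scheduled} at the times
\[
t_{ij}+4k\quad(0\le k<\ell),\qquad\text{where}\quad t_{ij}:=L\lfloor j/2\rfloor+2(j\bmod2)+i .
\]
Exactly one action is scheduled at each time $0\le t<T$, namely $(t\bmod2,\,j(t))$, where
\[
j(t):=2\lfloor t/L\rfloor+(\lfloor t/2\rfloor\bmod2).
\]
We use this formula for all $t\in\Z$. The \emph{address} of an integer $j$ is the string $a_0(j),\dots,a_{r-1}(j)$ formed by the $h$ base-$b$ digits of $j\bmod D$, followed by the $h$ base-$b$ digits of $j\bmod(D-1)$. By the Chinese remainder theorem, at most $A-1$ indices in $[0,J)$ share an address. Since $j(t+L)=j(t)+2$, the map $t\mapsto a_d(j(t))$ has period $DL$ for $d<h$ and period $(D-1)L$ for $d\ge h$.

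\paragraph{Trees.}
For $i\in\{0,1\}$, $0\le d<r$ and $0\le a<b$, the block contains a \emph{guide ring} with pattern
\[
\{u\in2\Z:\ a_d(j(u+i))\ne a\},
\]
whose length is the period just given. We denote its state $y_{i-1}$ by $g_{i,d,a}$.

The state $X_i$ is the root of a complete $b$-ary tree of depth $r$, called tree $i$, whose leaves are labelled by addresses. A node of depth $d<r$ has $b$ actions of cost zero. Action $a$ leads to child $a$ with probability $\beta$ and to $g_{i,d,a}$ with probability $\varepsilon^{d+1}$.

Each leaf of tree $i$ has an action \emph{rest} of cost zero, which leads to $X_{1-i}$ with probability $\alpha\kappa$. In addition, the costly action $(i,j)$ is placed at the leaf of tree $i$ labelled by the address of $j$. Its cost is $x_0\lambda^{t_{ij}}$. For each $p\in\gP$ it leads
\begin{itemize}
\item to the state $y_{t_{ij}-1}$ of the ring $G_p$ with probability $\beta/(2|\gP|)$;
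\item to the state $y_{t_{ij}+4k}$ of the ring $F_p$ with probability $\mu_k/(\beta|\gP|)$, for each $1\le k\le\ell$.
\end{itemize}
This completes the block.

By Lemmas~\ref{lem:ring} and~\ref{lem:primes}, the action value of $(i,j)$ at time $t_{ij}+\tau$ is governed by the functions
\[
R(\tau):=\frac{\beta^2}{2}\varphi_G(\tau+1)+\sum_{k=1}^\ell\mu_k\varphi_F(\tau-4k),\qquad
f(\tau):=\min\{x_0\lambda^{-\tau},1\}+R(\tau).
\]
In the same normalization, resting will have action value $\alpha\kappa$ for odd $\tau$ and about $\alpha^2\kappa$ for even $\tau$. The next lemma says that a costly action beats resting exactly one step before it is scheduled.

\begin{lemma}\label{lem:profile}
Let $\tau\in\Z$.
\begin{enumerate}
\item[(a)] If $\tau=4k$ with $0\le k<\ell$, then $R(\tau)=\kappa-x_k+O(e^{-n})$.
\item[(b)] If $\tau=4k-1$ with $0\le k<\ell$, then $x_0\lambda^{-\tau}\le1$ and $f(\tau)\le\alpha\kappa-\sigma^2/4+O(e^{-n})$.
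\item[(c)] For every other odd $\tau$, we have $f(\tau)\ge\alpha\kappa+\sigma/4$.
\item[(d)] For every even $\tau$, we have $f(\tau)\ge\alpha^2\kappa+\sigma/2$.
\end{enumerate}
\end{lemma}

Disjoint copies of the block would be solved in parallel. The floor given by the gap lets us run them in series instead. Call an MDP \emph{admissible} if its costs are nonnegative, every state has at most $A$ actions including one of cost zero, and all survival probabilities are strictly less than $\gamma$.

\begin{lemma}\label{lem:series}
For $i=1,2$, let $M_i$ be an admissible MDP with $S_i$ states and an initial policy from which every run takes at least $T_i\ge1$ iterations. Then there is an admissible MDP with $S_1+S_2$ states and an initial policy from which every run takes at least $T_1+T_2$ iterations.
\end{lemma}

Before proving the lower bound, we give the upper bound which it matches. The argument refines that of \citet{scherrer}. The additional observation is that no action can be responsible for the error twice in a row, which is also why the block needs costly actions that take turns.

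\begin{theorem}\label{thm:upper}
On an episodic MDP with $S$ states, $m$ state-action pairs and $\|w\|_\infty\le H$, where $H>1$, Algorithm~\ref{alg:pi} takes at most $(m-S)\left(1+\frac12H\log H\right)$ iterations.
\end{theorem}

\begin{proof}
For each $t$ with $e(\pi_t)>0$, choose a state $s_t$ attaining the maximum in $e(\pi_t)$, and charge iteration $t$ to the pair $(s_t,\pi_t(s_t))$. By (\ref{eq:window}), this pair has a positive gap and $e(\pi_t)$ lies in its window. At most $m-S$ pairs have a positive gap. By (\ref{eq:optaction}),
\[
q_{\pi_t}(s_t,\pi_\star(s_t))<v_\star(s_t)+e(\pi_t)w(s_t)=q_{\pi_t}(s_t,\pi_t(s_t)).
\]
Hence $\pi_{t+1}(s_t)\ne\pi_t(s_t)$, and no pair is charged at two consecutive iterations. If a pair is charged $N$ times, its first and last charges are thus at least $2(N-1)$ iterations apart. Then (\ref{eq:contract}) and (\ref{eq:window}) give $1/H\le(1-1/H)^{2(N-1)}$, so $N\le1+\frac12H\log H$.
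\end{proof}

We can now follow policy iteration through the block.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The block is admissible. Indeed, each state has at most $A$ actions, one of which has cost zero. Each survival probability is at most $\beta+\varepsilon<\gamma$, since $\omega\le\beta$, $\alpha\kappa\le\beta$, and the probabilities of a costly action sum to $\beta$.

The two trees have at most $4D^2$ states. The gate and fuse rings have at most $8n^{14}\le8D^2$ states, and the guide rings have at most $2rb\cdot DL\le D^2$. The block therefore has at most $13D^2$ states.

For $0\le t<T$, say that a policy has \emph{type $t$} if:
\begin{enumerate}
\item[(i)] every ring is in position $t$;
\item[(ii)] in tree $t\bmod2$, the chosen children lead from the root to the leaf labelled by the address of $j(t)$, and this leaf takes the action scheduled at time $t$;
\item[(iii)] every leaf of the other tree rests.
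\end{enumerate}
All other choices are unrestricted. We claim that if $\pi$ has type $t<T-1$, then every $\pi'$ which is greedy for $\pi$ has type $t+1$. Put $E:=v_\pi(X_t)$, which is positive by (ii).

\emph{Step 1: the rings advance.}
By Lemma~\ref{lem:ring}, all ring values lie in $[0,E]$. Let $i':=(t+1)\bmod2$. By (iii), every leaf of tree $i'$ has value $\alpha\kappa E$. Whatever the choices inside that tree, each of its nodes $s$ of depth $d$ thus satisfies
\begin{equation}\label{eq:tree}
0\le v_\pi(s)-\beta^{r-d}\alpha\kappa E\le2\varepsilon^{d+1}E .
\end{equation}
In particular,
\begin{equation}\label{eq:low}
\alpha E\le v_\pi(X_{t+1})\le(\alpha+2\varepsilon)E .
\end{equation}
Since $\omega^2<\alpha$ and $2\varepsilon<\sigma^2/4$, Lemma~\ref{lem:ring} shows that $\pi'$ puts every ring in position $t+1$.

\emph{Step 2: the next leaf is selected.}
The integer $t-(i'-1)$ is even. It belongs to the pattern of the guide ring $(i',d,a)$ exactly when $a\ne a_d(j(t+1))$. Hence $v_\pi(g_{i',d,a})$ is at most $\beta\omega E$ for $a=a_d(j(t+1))$ and equals $\beta E$ for all other $a$. At a node of depth $d$ in tree $i'$, the guides therefore favor the action $a_d(j(t+1))$ by at least $\varepsilon^{d+1}\beta(1-\omega)E$. By (\ref{eq:tree}), the contributions of the children differ by at most $2\varepsilon^{d+2}E$. This is smaller, because $1-\omega\ge1/n$. So under $\pi'$ the chosen children lead from $X_{t+1}$ to the leaf labelled by the address of $j(t+1)$.

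\emph{Step 3: the values are on schedule.}
Consider any costly action $(i,j)$. Write $q_\pi(i,j)$ for its action value and let $\tau:=t-t_{ij}$. Since $T+L\le2An^{18}\le e^{3n}$, Lemmas~\ref{lem:ring} and~\ref{lem:primes} give
\begin{equation}\label{eq:q}
\frac{q_\pi(i,j)}{E}=x_0\lambda^{-\tau}\,\frac{\lambda^t}{E}+R(\tau)+O(n^{-4}).
\end{equation}
Apply this to the action scheduled at time $t$, for which $\tau=4k$ with $0\le k<\ell$. Following the path in (ii) gives $E=\beta^rq_\pi(i,j)+O(\varepsilon)E$, so the left side of (\ref{eq:q}) is $\kappa+O(n^{-4})$. By Lemma~\ref{lem:profile}(a),
\[
x_k\frac{\lambda^t}{E}=x_k+O(n^{-4}).
\]
As $x_k\ge1/n$, we obtain $\lambda^t/E=1+O(n^{-3})$. Substituting this into (\ref{eq:q}), every costly action satisfies
\begin{equation}\label{eq:qf}
\frac{q_\pi(i,j)}{E}\ge f(\tau)-O(n^{-3}),\qquad\text{and}\qquad
\frac{q_\pi(i,j)}{E}=f(\tau)+O(n^{-3})\ \text{ if }x_0\lambda^{-\tau}\le1 .
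\end{equation}

\emph{Step 4: the leaves switch.}
The margins in Lemma~\ref{lem:profile}(b)--(d) are at least $\sigma^2/4\ge1/(4n^2)$, so they dominate all error terms.

In tree $i'$, every costly action has odd $\tau$, and resting has action value $\alpha\kappa E$. The action scheduled at time $t+1$ falls under case (b), so by (\ref{eq:qf}) it is strictly better than resting. Every other costly action of this tree falls under case (c) and is strictly worse than resting. With Step 2, this gives (ii) for $\pi'$.

In tree $t\bmod2$, every costly action has even $\tau$. By (\ref{eq:low}), resting has action value at most $(\alpha^2\kappa+2\varepsilon)E$. By case (d) and (\ref{eq:qf}), resting is the unique greedy action at every leaf. This gives (iii) for $\pi'$ and proves the claim.

\emph{Step 5: counting.}
Start from any policy of type $0$. By the claim, $\pi_t$ has type $t$ for all $t<T$. None of these policies is optimal, since $v_{\pi_t}(X_t)>0=v_\star(X_t)$. Every run on the block thus takes at least $T\ge\ell(A-1)D^2$ iterations.

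We have $S-1\ge n^{17}-1\ge13D^2$. Use Lemma~\ref{lem:series} to combine $\lfloor(S-1)/(13D^2)\rfloor\ge(S-1)/(26D^2)$ blocks. Add isolated states of cost zero to reach $S-1$ states, and pass to a discounted MDP with $S$ states as in Section~\ref{sec:discount}. Every run then takes at least $(S-1)(A-1)\ell/26$ iterations. The theorem follows from the bound on $\ell$ in Lemma~\ref{lem:param}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The discounted class is contained in the episodic class, so Theorem~\ref{thm:upper} gives all the upper bounds. For (a), apply Theorem~\ref{thm:main} with $A=\lceil H\rceil$ and $S=\lfloor m/A\rfloor\ge\lceil H\rceil^{17}$, so that $m/2\le SA\le m$. For (b), use $\log\min\{A,H\}\ge\delta\log H$.
\end{proof}

\subsection{Comparison with Existing Bounds}
Theorem~\ref{thm:upper} replaces the bound $S(A-1)\lceil H\log H\rceil$ of \citet{scherrer} with $S(A-1)(1+\frac12H\log H)$. Corollary~\ref{cor:main} shows that in its range only the constant can be improved further. In particular, no general bound of the form $O(SAH)$ holds. Already for $A=2$, Theorem~\ref{thm:main} rules out bounds such as $O(SH^{1-\delta})$ with $\delta>0$, or $O(S)+\mathrm{poly}(H)$.

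The results of \citet{fearnley} and \citet{hdj} concern a different regime, in which the horizon is much larger than the number of states. They show that some dependence on the horizon is necessary for a bound polynomial in the size of the MDP. Theorem~\ref{thm:main} determines this dependence when the MDP is large compared with the horizon. This includes the setting of \citet{ye}, where the discount factor is fixed and the size grows.

\section{Conclusion}
We have shown that the $O(mH\log H)$ bound for Howard's policy iteration is tight for discounted MDPs and for episodic MDPs in which all policies are proper. Both directions rest on the interplay between contraction and gaps. An action can be responsible for the error only within its window, and clocks without costs can make the algorithm cross the windows slowly and in turn.

Our analysis has two limitations. For a bounded number of actions per state, it leaves a factor $\log H$ between $\Omega(SH)$ and $O(SH\log H)$. It also requires $S$ to be at least a large power of $H$. Some condition on the size is unavoidable, since there are at most $A^S$ policies, but we have not tried to optimize the exponent.

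Several questions remain. Our loss for small $A$ comes from the depth of the trees, and it would be interesting to know whether it is inherent, that is, whether $O(SAH\log\min\{A,H\})$ is an upper bound. One may also ask for the exact leading constant in Corollary~\ref{cor:main}, and for the worst case over deterministic MDPs, where averaging over rings is not available.

\appendix
\section{Proofs of Lemmas}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:param}}
\begin{proof}
If $A\ge n$, then $b=n$, $h=7$ and $\min\{A,H\}=H$. If $A<n$, then $\lceil\log A\rceil<n$, so $n=\lceil H\rceil$ and $b=A<H$. In that case $h<8\log n/\log A$. In both cases
\[
h=O\!\left(\frac{\log H}{\log\min\{A,H\}}\right)=O(\log H).
\]
Therefore $\log(1/\theta)=(2r+4)\log(1/\gamma)=\Theta(h/H)$, which tends to zero as $H\to\infty$, uniformly in $A$. For large $H$ we get $\sigma=\Theta(h/H)$, $\theta^8\ge1/2$ and $1\le\kappa\le1/\theta\le2$. Also $\sigma\ge1-\gamma\ge1/n$.

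Since $\theta^3-\theta^4=\theta^3\sigma\ge\sigma^2/4$, we have $\omega\le\theta^3\le\beta$, and hence $\omega^2\le\theta^6<\alpha$.

Next, $x_0=\kappa\bigl(1-\theta(1+\omega)/2\bigr)$ and $\theta^2\le\sqrt\omega\le(1+\omega)/2\le1$. Thus $\kappa\sigma\le x_0\le\kappa(1-\theta^3)\le6\sigma$. For $0\le k<\ell$, the minimality of $\ell$ gives $x_0\le x_k<x_0+\beta^2/2\le1$. Finally,
\[
\ell=\left\lceil\frac{\log\bigl(1+\beta^2/(2x_0)\bigr)}{20\log(1/\theta)}\right\rceil=\Theta\!\left(\frac{H\log H}{h}\right),
\]
because $x_0=\Theta(h/H)$ and $h=O(\log H)$. This gives both the lower bound on $\ell$ and $L\le n^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ring}}
\begin{proof}
If $y_z$ exits, then $t-z$ is even, so it exits to $X_t$ and has value $\beta E$. From a general state $y_z$, the policy follows $\min\{d\ge0:t-z+d\in B\}$ links before it reaches an exiting state, and each link multiplies the value by $\omega$. If $B$ is empty, all values are zero. This proves the formula.

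The action value of linking at $y_z$ is thus $\omega\beta E\varphi_B(t+1-z)$. If $t+1-z\in B$, this equals $\omega\beta E$. In that case $z\equiv t+1\pmod2$, so exiting has action value $\beta v_\pi(X_{t+1})<\omega\beta E$ and is the unique greedy action. If $t+1-z\notin B$, linking has action value at most $\omega^2\beta E$. Exiting has action value $\beta E$ or $\beta v_\pi(X_{t+1})$, and both are larger, so linking is the unique greedy action.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:primes}}
\begin{proof}
Let $I:=[-1,2n^2]\cap\Z$. Since $L\le n^2$, the set $2\Z\setminus B$ lies in $[0,2n^2]$. The sets $B$ and $B_p$ agree on $[-1,2n^2+2]$ and both contain $2n^2+2$, so their signals agree on $I$. If $u\notin I+2p\Z$, both signals equal $1$ for even $u$ and $\omega$ for odd $u$. Hence $\varphi_{B_p}(u)\ne\varphi_B(u)$ is possible only if $u\notin I$ and $p$ divides $u-u'$ for some $u'\in I$.

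For $u\notin I$, each of these $O(n^2)$ differences is a nonzero integer of absolute value $e^{O(n)}$. It therefore has $O(n/\log n)$ prime divisors larger than $n^7$. So the signals differ at $u$ for only $O(n^3/\log n)$ primes in $\gP$. By the prime number theorem, $|\gP|=\Omega(n^7/\log n)$. The claim follows because signals take values in $[0,1]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:profile}}
\begin{proof}
From the definition of $G$,
\[
\varphi_G(\tau+1)=
\begin{cases}
\omega^2&\text{if }\tau=4k-1\text{ with }0\le k<\ell,\\
1&\text{for all other odd }\tau,\\
\omega^3&\text{if }\tau=4k-2\text{ with }0\le k<\ell,\\
\omega&\text{for all other even }\tau.
\end{cases}
\]
For $u\le-2$, the signal $\varphi_F(u)$ equals $1$ if $u$ is even and $\omega$ if $u$ is odd. For $-1\le u\le L$, it is at most $\omega^{n^2}\le e^{-n}$.

(a) Let $\tau=4k$. The fuse terms with index at most $k$ contribute $O(e^{-n})$ in total, and their weights sum to $x_k-x_0$. The remaining fuse signals equal $1$. By the definition of $x_0$,
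\[
R(\tau)=\frac{\beta^2\omega}{2}+\frac{\beta^2}{2}-(x_k-x_0)+O(e^{-n})=\kappa-x_k+O(e^{-n}).
\]

(b) Let $\tau=4k-1$. The same fuse terms are negligible, and every other signal is $\omega$ times its value in (a). Thus $R(\tau)=\omega(\kappa-x_k)+O(e^{-n})$. Also $x_0\lambda^{-\tau}=\lambda x_k\le1$. Using $\omega-\lambda\ge\theta^4\sigma$ and $x_k\ge\kappa\sigma$, we get
\[
\lambda x_k+\omega(\kappa-x_k)=\omega\kappa-(\omega-\lambda)x_k\le\alpha\kappa+\kappa\sigma^2\left(\tfrac14-\theta^4\right)\le\alpha\kappa-\frac{\sigma^2}{4}.
\]

For the last two parts, let $Y$ be the sum of the weights $\mu_k$ with $4k\le\tau+1$, so that $0\le Y\le\beta^2/2$. All other indices $k$ satisfy $\tau-4k\le-2$. If the sum is nonempty and $k^*$ is its largest index, then $Y\le x_{k^*}=x_0\lambda^{-4k^*}$. Here $\tau\ge4k^*-1$, and $\tau\ge4k^*$ when $\tau$ is even. Hence $\min\{x_0\lambda^{-\tau},1\}$ is at least $\lambda Y$ for odd $\tau$ and at least $Y$ for even $\tau$. These bounds are trivial when the sum is empty.

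(c) Since $\omega\ge\lambda$, the inequality of arithmetic and geometric means gives
\[
f(\tau)\ge\lambda Y+\frac{\beta^2}{2}+\omega\left(\frac{\beta^2}{2}-Y\right)\ge\beta^2\,\frac{1+\lambda}{2}\ge\beta^2\sqrt\lambda=\kappa\theta^{7/2}.
\]
Moreover $\kappa\theta^{7/2}-\alpha\kappa=\kappa\theta^{7/2}(1-\sqrt\theta)\ge\sigma/4$.

(d) In the same way,
\[
f(\tau)\ge Y+\frac{\beta^2\omega^3}{2}+\left(\frac{\beta^2}{2}-Y\right)\ge\beta^2\omega^{3/2}\ge\kappa\theta^7,
\]
and $\kappa\theta^7-\alpha^2\kappa=\kappa\theta^7\sigma\ge\sigma/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:series}}
\begin{proof}
An admissible MDP has $v_\star=0$. Let $\Delta>0$ be the smallest positive cost of $M_1$, which is its smallest positive gap. A suboptimal policy of $M_1$ uses an action of positive cost, so some state has value at least $\Delta$ under it.

Let $\pi^1$ and $\pi^2$ be the given initial policies. Take the disjoint union of $M_1$ and $M_2$ and modify $M_2$ in two ways. First, give each pair $(s,a)$ of $M_2$ with $a\ne\pi^2(s)$ an additional probability $\eta>0$ of moving to each state of $M_1$. Choose $\eta$ so small that all survival probabilities stay below $\gamma$. Second, multiply the costs of $M_2$ by a number $\zeta>0$ with $\zeta\|v_{\pi^2}\|_\infty<\eta\Delta$, where $v_{\pi^2}$ is computed in the original $M_2$. The resulting MDP is admissible.

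Start from $(\pi^1,\pi^2)$. No transition leads from $M_1$ to $M_2$, so the first component follows a run on $M_1$. It first becomes optimal at some time $t_1\ge T_1$.

Suppose that $t<t_1$ and that the second component is still $\pi^2$. At a state $s$ of $M_2$, the action $\pi^2(s)$ has action value $\zeta v_{\pi^2}(s)<\eta\Delta$, while every other action has action value at least $\eta\Delta$. By induction, the second component equals $\pi^2$ at time $t_1$.

From time $t_1$ on, all values in $M_1$ are zero by (\ref{eq:improve}), so the added transitions contribute nothing. The second component then follows a run on $M_2$ with rescaled costs, and it needs at least $T_2$ further iterations.
\end{proof}

\end{document}
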